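# Approximating connected maximum coverage within a logarithm of the element frequency

Claude

*Autonomous unpublished manuscript*

**Keywords:** Approximation algorithms; Connected maximum coverage; Element frequency; Group Steiner tree

**Abstract.** In the connected maximum coverage problem, each of the $n$ nodes of an undirected graph carries a subset of $N$ elements, and we seek a connected set of at most $k$ nodes that covers the most elements. Hochbaum and Rao obtained an approximation factor of order $1/r_{\rm OPT}$, where $r_{\rm OPT}$ is the radius of an optimal solution. Recent work on submodular orienteering raises this to $\Omega(1/\log r_{\rm OPT})$. We give a randomized algorithm with factor $\Omega(1/\log\varphi)$, however large the radius, where $\varphi$ is the total size of the subsets divided by the optimal coverage. It runs in polynomial time when $\varphi\le (n+N)^{O(1/\log\log N)}$. We also obtain a randomized $O(\log L\log N)$-approximation for group Steiner tree with $N$ groups of size at most $L$ in general undirected graphs, in polynomial time for the same range of $L$.

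## 1. Introduction

We study the connected maximum coverage problem. The input is a connected undirected graph $G=(V,E)$, a subset $S_v$ of a universe $P$ for each node $v$, and an integer $k$. A feasible solution is a set $V'$ of at most $k$ nodes that induces a connected subgraph. Its coverage is $|\bigcup_{v\in V'}S_v|$, and $z^*>0$ denotes the largest possible coverage. We write $n=|V|$ and $N=|P|$.

Vandin et al. [2] used this problem to search for mutated pathways in cancer. There, $G$ is a gene interaction network, $P$ is a cohort of patients, and $S_v$ consists of the patients in whom gene $v$ is mutated. The *frequency* of a patient, meaning the number of subsets that contain the patient, is the number of mutated genes.

Earlier guarantees deteriorate as the optimal subgraph grows. Let $r_{\rm OPT}$ be its radius. Hochbaum and Rao [1] improved the factor of [2] to $\max\{(1-1/e)(1/r_{\rm OPT}-1/k),1/k\}$. Kuo et al. [3] obtained $\Omega(1/\sqrt k)$, and Cervenjak et al. [4] obtained $\Omega(1/r_{\rm OPT}^{\epsilon})$ for each fixed $\epsilon>0$. Following work on group Steiner tree by Chen and Zhu [5] and by Hajiaghayi and Yun [6], Belgi and Nutov [7] gave a logarithmic approximation for submodular orienteering. It implies the factor $\Omega(1/\log r_{\rm OPT})$, the best known to us.

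Our contribution is a logarithmic bound in the parameter
$$\varphi=\max\Big\{2,\ \frac1{z^*}\sum_{v\in V}|S_v|\Big\}.$$
When an optimal solution covers a constant fraction of the patients, $\varphi$ is of the order of the average frequency. In terms of $\varphi$, algorithms for maximizing a sum of node weights [8] give only $\Omega(1/\varphi)$.

**Theorem 1.** *Given an instance and a number $\Phi\ge2$, the randomized Universal List Algorithm returns a feasible solution in time $(n+N)^{O(1)}\Phi^{O(\log\log N)}$. If $\varphi\le\Phi$, its coverage is $\Omega(z^*/\log\varphi)$ with probability at least $1/4$.*

The time is polynomial for $\Phi=(n+N)^{O(1/\log\log N)}$. In this range, Theorem 1 and [7] together give the factor $\Omega(1/\log\min\{\varphi,r_{\rm OPT}\})$. The theorem concerns coverage functions rather than general submodular functions, and we do not optimize its constants.

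A second contribution concerns group Steiner tree with $N$ groups of size at most $L$. Garg et al. [9] proved the ratio $O(\log L\log N)$ on trees, and Belgi and Nutov note that their result does not give it on general graphs. We obtain it on general undirected graphs, in polynomial time when $L\le(n+N)^{O(1/\log\log N)}$.

The algorithm writes the nodes in one list, each $\varphi^{O(1)}$ times, so that every short walk can essentially be rearranged to follow the list. It then splits the list recursively and rounds a linear program. Several ingredients have precedents:

- Recursive splitting of walks is from [10].
- Approximate split points with telescoping description lengths appear in [5,6], and the linear program follows [5,9].
- Copies of points are used in multi-embeddings [11].
- Charging to the excess of a walk is from [12].

## 2. Preliminaries and notations

Let $d$ be the distance in $G$, and let $B(v,\tau)=\{u:d(u,v)\le\tau\}$. The diameter $\operatorname{diam}(Z)$ and the minimum spanning tree length $\operatorname{mst}(Z)$ of a node set refer to $d$. The *weight* of a node is $\nu(v)=|S_v|$. We write $\nu(Z)=\sum_{v\in Z}\nu(v)$ and $\nu_Z(v,\tau)=\nu(Z\cap B(v,\tau))$.

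Logarithms are binary, and are taken to be at least one in asymptotic bounds. Powers of two are at least one. A *dyadic interval* is a set of integers $[js,(j+1)s)$, with $j\ge0$ an integer and $s$ a power of two.

**Definition 1.** A *list* is a sequence of nodes, possibly with repetitions, and a *sublist* is a subsequence. The *length* of a list is the sum of the distances between consecutive entries. A *walk* is a list whose consecutive entries are adjacent.

Deleting entries never increases the length. We will repeatedly cut walks as follows.

**Lemma 1.** *Give each position $i$ of a walk $(w_i)$ an integer radius $s_i\ge0$, and suppose that the walk has diameter at least $2\max_i s_i$. Then its steps can be partitioned into subwalks of two kinds:*

1. *single steps whose ends both have radius $0$;*
2. *subwalks that, for one of their positions $i$ with $s_i\ge1$, lie in $B(w_i,3s_i)$ and have diameter at least $s_i$.*

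In the second case we call $w_i$ the *pivot* and $s_i$ the *radius* of the subwalk.

**Proof.** If all radii are $0$, use single steps. Otherwise let $i$ have the largest radius $s$. Take a minimal subwalk from $i$, in either direction, to a node at distance $s$ from $w_i$. Each of the two remainders is added to this subwalk if its diameter is below $2s$, and is cut by induction otherwise. □

## 3. The approximation algorithm for coverage along a list

We first treat the case in which the order of the visits is prescribed. An *item* is a pair $(v,p)$ with $p\in S_v$. Distances between items are those between their nodes.

**Theorem 2.** *We are given $F\ge2$, an integer $1\le y\le N$, a number $\ell\ge k$, a node $a$, and a list of at most $Fy$ items in which each element occurs at most $F$ times. Suppose that some sublist $Y$ has $y$ items with distinct elements, and that $(a,Y,a)$ has length at most $\ell$. In time $(n+N)^{O(1)}F^{O(\log\log N)}$ we can find a feasible solution that, with probability at least $1/4$, has coverage $\Omega\big(yk/(\ell\log F)\big)$.*

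Put $J=\max\{1,\lceil\log_{4/3}y\rceil\}$. Let $s=O(\log\log N)$ be the least integer with $(16J+2)(3/4)^{s-1}\le1/12$, and put $X=(F^s2^J)^{16}$.

We build a tree of *subproblems* $(D,a',b',R)$, where $D$ is a sublist, $a'$ and $b'$ are nodes, and $R>0$. The root has the whole list, $a'=b'=a$ and $R=\ell$. Each subproblem ranks its items by an independent, uniformly random permutation. It has two kinds of *options*.

- **Stop.** Go from $a'$ to $b'$ along shortest paths, either directly or through one item of $D$, which is then *collected*. The cost is the distance traveled.
- **Split.** Choose an item $c\in D$, with node $v$, and $R'\in\{R,R/2,R/4\}$. Keep the items of $D$ within distance $2R'$ of $v$. Let $D_1$ consist of those up to and including $c$ in list order, and $D_2$ of the others. The children are $(D_1,a',v,R')$ and $(D_2,v,b',R')$.

A split is allowed only at depth less than $J$, and only if the ranks of the split items on the path from the root, including $c$, have product at most $X$. Since $\sum_i i^{-2}<2$, at most $2^jX^2$ sequences of $j$ ranks have product at most $X$. So there are at most $\sum_{j\le J}12^jX^2=N^{O(1)}F^{O(\log\log N)}$ subproblems.

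A *plan* chooses an option at the root and, recursively, at both children of every chosen split. It describes a closed walk whose length is the total cost of its stops.

**Lemma 2.** *With probability at least $1/2$, some plan of cost at most $9\ell$ collects at least half of $Y$.*

**Proof.** We first ignore the limit $X$. Write $Y=(y_1,y_2,\dots)$. The *gap* of an item is the number of items of $Y$ up to and including it in the list.

Each subproblem $u$ of our plan will hold a block $Y_u=(y_i,\dots,y_{i'})\subseteq D_u$ of length at most its parameter $R$. All items of $D_u$ will have gaps in $[i-1,i']$. If the block is a single item, we collect it. Otherwise let $R_u$ be the smallest choice of $R'$ that is at least the length of $Y_u$.

Call an item of $D_u$ with gap $j$ *good* if this gap leaves at least a quarter of $Y_u$ on each side, and the item is within distance $R_u/J$ of $y_j$ or $y_{j+1}$. Let $T_u$ be the set of good items. It contains at least a third of $Y_u$. We split at the good item of least rank, with $R'=R_u$. The children inherit the stated properties, and all blocks at depth $J$ are single items.

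The value $R_u$ is at most twice the length of $Y_u$ or a quarter of the parent's value. By induction on the depth,
$$\sum_{u'}R_{u'}\le4R_u,\tag{1}$$
where $u'$ ranges over the split subproblems at any fixed depth below $u$. Each gap is split at most once, and the split at $u$ adds a detour of at most $2R_u/J$. The cost is therefore at most $9\ell$.

Next we bound the ranks. Put $H(u)=\log(|D_u|/|Y_u|)\ge0$. Put $\beta(u)=\log(|D_u|/|T_u|)$ if $u$ is split, and $\beta(u)=0$ otherwise. Below each stop, attach a chain of dummy subproblems in which both $D_u$ and $Y_u$ consist of the collected item.

Fix a split subproblem $u$. Call a split subproblem $u'$ that is $s-1$ levels below $u$ *exceptional* if $R_{u'}>R_u/(4J)$, or if its block contains the first or last good item of $Y_u$. By (1) there are at most $16J+2$ of these, so they hold at most $1/12$ of $Y_u$.

Any other good item of $Y_u$ lies in a subproblem $u''$, $s$ levels below $u$, with $D_{u''}\subseteq T_u$. This is clear if $u''$ is a dummy. Otherwise all gaps in $D_{u''}$ are balanced as required, and $D_{u''}$ has diameter at most $R_u/J$. Thus the subproblems $u''$ with $D_{u''}\subseteq T_u$ hold a fraction $\pi\ge1/4$ of $Y_u$. The sets $D_{u''}$ at one depth are disjoint. By concavity, the average of $H(u'')$ over the items of $Y_u$ is at most
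$$\pi\log\frac{|T_u|}{\pi|Y_u|}+(1-\pi)\log\frac{|D_u|}{(1-\pi)|Y_u|}\le H(u)-\frac{\beta(u)}4+1.$$

Let $H_j$ and $\beta_j$ be the averages, over the items of $Y$, at depth $j$. We have shown $\beta_j/4\le H_j-H_{j+s}+1$. Concavity also gives $0\le H_j\le\log F$. Hence
$$\sum_{j<J}\beta_j\le4(s\log F+J)=\tfrac14\log X.$$

Given the permutations above $u$, the least rank of a good item has expectation at most $|D_u|/|T_u|$, so its logarithm has expectation at most $\beta(u)$. By Markov's inequality, the expected fraction of $Y$ whose rank product exceeds $X$ is at most $1/4$. With probability at least $1/2$ this fraction is at most $1/2$. Replacing the forbidden splits by direct stops loses only these items and does not increase the cost. □

We now solve a linear program with a variable $x_o\ge0$ for each option. For a subproblem $u$, let $x_u$ be the variable of the option that creates it, with $x_u=1$ at the root. The variables of the options of $u$ must sum to $x_u$. The total cost of the stops, weighted by $x$, must be at most $9\ell$.

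Each collecting option also has a variable $0\le f_o\le x_o$. Let $f_p(u)$ be the sum of $f_o$ over the options at or below $u$ that collect element $p$. We require $f_p(u)\le x_u$ and maximize $\sum_o f_o$. To round a solution, we start at the root and independently choose option $o$ of each reached subproblem $u$ with probability $x_o/x_u$.

**Lemma 3.** *Suppose that $x_u>0$ and that $D_u$ contains $n_u\ge1$ items with element $p$. Given that $u$ is reached, $p$ is collected at or below $u$ with probability at least $f_p(u)/\big(x_u(1+\log n_u)\big)$.*

**Proof.** Let $\alpha=1+\log n_u$. We use induction and prove the corresponding bound for each option of $u$. It is immediate for a stop.

For a split, let $q_1,q_2\le1$ be the values of $f_p/x$ at the children. Their item sets are disjoint, so one of them, say the second, has at most $n_u/2$ items with element $p$. If it has none, induction suffices. Otherwise the probability is at least
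$$\frac{q_1}\alpha+\Big(1-\frac{q_1}\alpha\Big)\frac{q_2}{\alpha-1}\ge\frac{q_1+q_2}\alpha.\qquad\square$$

**Proof of Theorem 2.** In the event of Lemma 2, the program has value at least $y/2$. By Lemma 3, the rounded walk has expected coverage at least $A=y/(2+2\log F)$.

Cut the walk into segments of at most $k$ nodes. Each is feasible, and their expected number is at most $10\ell/k$. Outcomes in which every segment covers fewer than $Ak/(20\ell)$ elements contribute at most $A/2$ to the expected coverage. The other outcomes therefore have probability at least $A/(2N)$. We round $\lceil2N/A\rceil$ times and return the best segment, which succeeds with probability at least $1/2$. □

## 4. The approximation algorithm for the connected maximum coverage problem

The following theorem supplies the list.

**Theorem 3.** *Let $Z=B(a,\sigma)$ with $1\le\sigma\le n$, let $\kappa>0$, and let $\theta\ge2\kappa$. In time polynomial in $n$, $\nu(V)$ and $\theta/\kappa$ we can build a list of nodes of $Z$ with two properties.*

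1. *Each node occurs at most $(\theta/\kappa)^{O(1)}$ times.*
2. *For every walk in $Z$ of length $\ell$ and diameter at least $\sigma$, some sublist of length $O(\ell+\nu(Z)/\theta)$ contains all nodes of the walk, except for a set of weight $O(\kappa\ell)$.*

### 4.1. Two subroutines

The first subroutine orders points that are surrounded by much weight. Its charging resembles the moat arguments of [13].

**Lemma 4.** *Let $U\subseteq Z$ and $\theta_0>0$. Suppose that $\nu_Z(u,\tau)\ge\theta_0\tau$ whenever $u\in U$, $\tau\le\operatorname{diam}(U)$, and another point of $U$ lies within distance $4\tau$ of $u$. In polynomial time we can order $U$ so that every $Y\subseteq U$, in this order, has length $O(\operatorname{mst}(Y)+\nu(Z)/\theta_0)$.*

**Proof.** Assume $|U|\ge2$. A *cluster* of level $i$ is a component of $U$ under links of length at most $2^i$. Form a tree whose root is $U$, at level $\lceil\log\operatorname{diam}(U)\rceil$. Singletons are leaves. The children of any other cluster are the clusters of the next lower level inside it.

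For a cluster $C$ of level $i$, let $Z(C)$ be the set of nodes of $Z$ within distance $2^{i-1}$ of $C$, and put
$$y(C)=2^i,\qquad \mu(C)=\nu(Z(C))/\theta_0,\qquad \chi(C)=y(C)/\mu(C).$$
The sets $Z(C)$ are nested along the tree and disjoint within a level.

Choose a *net* of $C$, that is, a maximal subset with pairwise distances above $2^i$. The balls of radius $2^{i-1}$ around its points are disjoint, so by hypothesis it has at most $2\mu(C)/2^i$ points. Hence $\chi(C)\le2$, the net has a spanning tree of length at most $6\mu(C)$, and $\operatorname{diam}(C)=O(\mu(C))$.

Mark the root. From each marked cluster $C$, descend along every path until reaching a leaf or until the values $\chi$ below $C$ sum to at least $1$. Mark the clusters reached and call them the *successors* of $C$. Each of these sums is at most $3$. Summing over the nodes of $Z(C)$ shows that the clusters $A$ below $C$, down to and including its successors, satisfy $\sum_Ay(A)\le3\mu(C)$.

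The nets of the successors can be connected with total length $O(\mu(C))$. Indeed, their own trees have total length at most $6\mu(C)$. The children of $C$, and those of each intermediate cluster, can be joined by one link of length at most $4y(A)$ per child $A$, with ends in these nets. Take a net point of each successor as its representative, and order the successors along a tour of length $O(\mu(C))$ through the representatives. Doing this recursively orders $U$.

In this order, $Y$ has length $O(\sum\mu(C))$, summed over the marked nonleaf clusters that meet $Y$. The root contributes at most $\nu(Z)/\theta_0$. Each other such cluster ends a descent with $\sum\chi\ge1$. Exchanging the order of summation bounds their total contribution by
$$\sum_{A\cap Y\ne\emptyset}\chi(A)\mu(A)=\sum_{A\cap Y\ne\emptyset}y(A).$$
The number of level-$i$ clusters meeting $Y$ is at most one plus the number of edges longer than $2^i$ in a minimum spanning tree of $Y$. So the last sum is at most $2y(U)+2\operatorname{mst}(Y)$, and $y(U)\le2\nu(Z)/\theta_0$. □

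For the second subroutine, fix a center $x$, an integer $r\ge1$ and a set $Z\subseteq B(x,8r)$. The *level* of a node is $t(v)=d(x,v)$.

**Definition 2.** A *section* is a map $\gamma:\{0,\dots,8r\}\to V$ with $d(\gamma(i),\gamma(i+1))\le6$. We write $\Delta_\gamma(v)=d(v,\gamma(t(v)))$.

The function $\Delta_\gamma$ is $7$-Lipschitz. The next lemma is a version of approximately stable committee selection [14], proved by multiplicative weights.

**Lemma 5.** *For an integer $M\ge1$ we can compute, in time polynomial in $n,r,M,\nu(Z)$, a committee of $2M^2$ sections with the following property. For every section $\gamma^*$, the nodes $v\in Z$ with $\Delta_{\gamma^*}(v)<\Delta_\gamma(v)$ for all members $\gamma$ have total weight at most $13\nu(Z)/M$.*

**Proof.** Assume $w=\nu(Z)\ge1$ and $n\ge2$. There are at most $Q=n^{8r+1}$ sections. We run $T=M\lceil\ln Q\rceil$ rounds. In round $j$, give section $\gamma$ probability proportional to $(1+1/w)^{u_1(\gamma)+\dots+u_{j-1}(\gamma)}$. Let $h_j(v)$ be the least number with $\Pr[\Delta_\gamma(v)\le h_j(v)]\ge1/M$, and put
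$$u_j(\gamma)=\nu\{v\in Z:\Delta_\gamma(v)<h_j(v)\}.$$

The expectation of $u_j$ is at most $w/M$, and $(1+1/w)^u\le1+2u/w$ for $0\le u\le w$. So the final normalizing sum is at most $Q\exp(2T/M)\le\exp(3T/M)$. Therefore $\sum_ju_j(\gamma^*)\le6wT/M$ for every $\gamma^*$.

Let $h(v)$ be a median of the values $h_j(v)$. A node with $\Delta_{\gamma^*}(v)<h(v)$ is counted in at least half of the rounds, so such nodes weigh at most $12w/M$.

On the other hand, a section drawn from a random round has $\Delta_\gamma(v)\le h(v)$ with probability at least $1/(2M)$. Greedily choose $2M^2$ sections, each meeting this condition for the largest remaining weight. The weight left over is at most $w\exp(-M)\le w/M$, which proves the bound.

All payoffs are sums of terms that depend on a single value $\gamma(i)$. The probabilities and the greedy choices can therefore be computed by dynamic programming over $i$. □

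### 4.2. Building the list

Fix a small constant $\eta\le1/4$, to be chosen in Lemma 9. Hidden constants may depend on $\eta$ unless stated otherwise.

Two procedures call each other. A *region* has a node set $Z$, a scale $\sigma$, a threshold $\theta$ and a *debt* $M\ge1$. It always satisfies $\operatorname{diam}(Z)\le2^{20}\sigma/\eta$. Empty regions are omitted. The list of Theorem 3 is $\mathrm{Region}(Z,\sigma,\theta,1)$.

**Algorithm 1.** $\mathrm{Region}(Z,\sigma,\theta,M)$.

1. Set $\delta\equiv\sigma$ on $Z$. While some $u\in Z$ has $\delta(u)\ge1$ and $\nu_Z(u,\tau)>\theta\tau$ for $\tau=\delta(u)/2$, perform the *update* $(u,\tau)$: replace $\delta$ by $\min\{\delta,\tau+d(u,\cdot)\}$.
2. Scan the nodes with $\delta\le\sigma/4$ by nondecreasing $\delta$. Make $v$ an *anchor* if no earlier anchor is within distance $24\delta(v)$. Order the anchors by Lemma 4.
3. Make each node with $\delta<64$ an *atom*, of size $1$. Its list is the node itself.
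4. For each power of two $r$, scan the nodes with $32r\le\delta\le256r$ by nonincreasing $\nu_Z(\cdot,\eta r)$. Keep $x$ if no node already kept for $r$ is within distance $2\eta r$. Each kept $x$ defines a *ball* of size $r$, with *core* $Z\cap B(x,\eta r)$, core weight $m$, and node set
$$Z_x=\{v\in Z\cap B(x,8r):\nu_Z(v,\eta r)\le m\}.$$
If $m\le128\kappa r$, the ball is *discarded* and its list is empty. Otherwise its list is given by Algorithm 2.
5. Attach each atom or ball whose center $v$ has $\delta(v)\le\sigma/4$ to an anchor within distance $24\delta(v)$. Output their lists in the order of the anchors, followed by the lists of the other atoms and balls.

**Algorithm 2.** The list of a ball $(x,r,m,Z_x)$ in a region with threshold $\theta$ and debt $M$.

1. Put $g=128\theta r/m$. Let $b$ be the least power of two with $b^4\ge g$ and $b^8\ge M$. Put $\theta'=\theta/(2b)$.
2. The *classes* are $K=b^4,2b^4,4b^4,\dots$, ending with the first value that is at least $\theta/\kappa$. For each class, compute a committee for $Z_x$ by Lemma 5 with parameter $K$.
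3. For each class $K$, each member $\gamma$ of its committee, and each dyadic interval $I'\subseteq[0,8r)$ of length $s\le r$, create a region on
$$\{v\in Z_x:\operatorname{dist}(t(v),I')\le3s,\ \ 2^{15}s\le\Delta_\gamma(v)\le2^{18}s\}.$$
It has scale $\eta s$ and threshold $\theta'$. Its debt is $1$ if $K=b^4$, and $K$ otherwise.
4. Form the *spine*. For $i=0,\dots,8r$, write the nodes of $Z_x$ of level $i$, then the lists of the regions whose interval starts at $i$.
5. Output two copies of the spine, followed by the *final region* $\mathrm{Region}(Z_x,\eta r,\theta',1)$.

The thresholds are set so that every large branching in the recursion is matched by a large drop in the threshold. The debt postpones this drop by one call.

**Lemma 6.** *The following hold in every region.*

1. *The anchors satisfy the hypothesis of Lemma 4 with $\theta_0=\Omega(\theta)$.*
2. *Every ball has $m\le128\theta r$ and $\nu(Z_x)\le128\theta r$.*
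3. *Each node lies in $O(1)$ cores. For any $g_0\ge1$, it lies in $Z_x$ for $O(g_0)$ balls with $g\le g_0$.*

**Proof.** For the first claim, we show that
$$2\delta(v)\le T\le\sigma/2\quad\Longrightarrow\quad\nu_Z(v,3T)\ge\theta T/16.\tag{2}$$
We have $\delta(v)=\tau+d(u,v)$ for some update $(u,\tau)$. Every update $(u,\tau)$ either has $\tau=\sigma/2$ or has an earlier update $(u',\tau')$ with $\tau'+d(u,u')=2\tau$. Follow this chain back to the first update with $\tau\ge T$ or $d(v,u)>T$. This is not the update we started from, so its ball $B(u,\tau)$ lies in $B(v,3T)$.

If it has $\tau\ge T$, its weight proves (2). Otherwise the intervals $[d(v,u)-2\tau,d(v,u)+2\tau]$ of the preceding members of the chain cover $[T/2,T]$. A disjoint subfamily has total length at least $T/4$. The corresponding balls are disjoint, lie in $B(v,2T)$, and weigh at least $\theta T/16$. This proves (2).

If an anchor $u$ has another anchor within distance $4\tau$, then $\tau>6\delta(u)$. Apply (2) with $T=\min\{\tau/3,\sigma/2\}$, and use $\tau\le\operatorname{diam}(Z)=O(\sigma)$.

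When Step 1 ends, $\delta$ is $1$-Lipschitz, and $\nu_Z(v,\delta(v)/2)\le\theta\delta(v)/2$ whenever $\delta(v)\ge1$. Taking $v=x$ gives the second claim.

A node $v\in Z\cap B(x,8r)$ has $24r\le\delta(v)\le264r$, which leaves $O(1)$ values of $r$. For each value, the cores of these balls are disjoint subsets of $Z\cap B(v,9r)$, a set of weight at most $132\theta r$. This gives the third claim. □

**Lemma 7.** *Let $\Theta$ be the initial value of $\theta/\kappa$. Each node occurs at most $\Theta^{O(1)}$ times in the list.*

**Proof.** An occurrence of $v$ is reached through a chain of $q$ undiscarded balls. Let $b_i$ be the parameter of the $i$th ball, and let $K_i$ be the class entered there. Put $K_i=b_i^4$ if the chain enters the final region or ends on the spine.

An undiscarded ball has $1\le g<\theta/\kappa$, so its threshold exceeds $\kappa$. Hence $\prod_{i<q}2b_i<\Theta$ and $q=O(\log\Theta)$. All debts are below $2\Theta$, so $b_q=O(\Theta)$ and $K_q\le2\Theta b_q^4$. For $i<q$, the debt rule gives $K_i\le b_i^4b_{i+1}^8$. Thus $\prod_ib_iK_i=\Theta^{O(1)}$.

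These parameters are powers of two, so there are $\Theta^{O(1)}$ possible sequences of them. By Lemma 6, $v$ lies in $O(b^4)$ balls of a region with a given $b$. Within a ball it lies in $O(1)$ regions per committee member. Each sequence therefore accounts for $\prod_iO(b_i^4K_i^2)=\Theta^{O(1)}$ occurrences. □

**Complexity:** The same count bounds the number of calls by $n\Theta^{O(1)}$. An update halves $\delta(u)$, so a region makes $O(n\log n)$ updates. All other steps take time polynomial in $n$, $\nu(V)$ and $\Theta$.

### 4.3. Following a walk through the list

Fix a walk of length $\ell$ as in Theorem 3. For the analysis only, we distribute it through the recursion and select a sublist. Every region will receive walks that lie in its node set and have diameter at least its scale. A region, ball or atom that receives something is *used*.

**In a region.** Give node $v$ as radius the largest power of two not exceeding $\delta(v)/64$, or $0$ if there is none. Cut each received walk by Lemma 1. The ends of a single step are atoms, which we use and select.

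The other subwalks are called *pieces*. A piece of radius $r$ has $61r\le\delta\le131r$ throughout. Let $w^*$ be its node of largest $\nu_Z(\cdot,\eta r)$. Some ball of size $r$ has $d(x,w^*)\le2\eta r$ and $m\ge\nu_Z(w^*,\eta r)$. The piece lies in $Z_x$, and we send it to this ball.

**In a ball.** If the ball is discarded, the nodes of its pieces are *lost*. Otherwise we call one received piece *primary* and send the others to the final region. We split the primary piece at $w^*$ into two *arms*, directed away from $w^*$, and give one to each copy of the spine.

Consider an arm $(w_i)$. Call positions $i<j$ a *slow pair* if
$$d(w_i,w_j)>2\big(t(w_j)-t(w_i)\big).$$
Define the $1/4$-Lipschitz function
$$h(z)=\max\Big\{1,\ \max_{(i,j)\text{ slow}}\big(d(w_i,w_j)-|z-t(w_i)|/4\big)\Big\}.$$
Take the maximal dyadic intervals $I$ with $|I|\le\max_Ih$. Those that contain a level of the arm are its *zones*. They are consecutive and lie in $[0,8r)$. On a zone $I$ we have $3|I|/4\le h<2|I|$. Consequently each integer is within distance $|I|$ of only $O(1)$ zones $I$.

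Two nodes of the arm in the same zone $I$ are at distance at most $2|I|$, whether or not they form a slow pair. For adjacent zones $I$ and $\tilde I$ the bound is $2(|I|+|\tilde I|)$. Choose a node $u_I$ of the arm in each zone, and put $\gamma^*(\min I+\lfloor|I|/2\rfloor)=u_I$. Consecutive arguments differ by at least $(|I|+|\tilde I|)/3$. So interpolation along shortest paths extends $\gamma^*$ to a section, with $\Delta_{\gamma^*}(u_I)\le6|I|$.

A section $\gamma$ *serves* $I$ if $\Delta_\gamma(u_I)\le50|I|$. If it does not, every $v\in Z_x\cap B(u_I,3|I|)$ satisfies
$$\Delta_{\gamma^*}(v)\le27|I|<\Delta_\gamma(v).$$
The *class* of a zone is the least class with a member that serves it, and we fix such a member $\gamma_I$. If there is none, the zone is *unserved* and we put $\gamma_I=\gamma^*$. Lemmas 5 and 6 give two facts.

- **(A)** For $K>b^4$, the union of $Z_x\cap B(u_I,3|I|)$ over the zones of class $K$ has weight $O(\theta r/K)$.
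- **(B)** The nodes of the arm in unserved zones have weight $O(\kappa r)$.

The *guide* is the list of the nodes $\gamma_I(i)$, for $i\in I$, in increasing order of $i$. Each $\gamma_I(i)$ is within $O(|I|)$ of $u_I$, so the guide has length $O(r)$.

Give radius $0$ to the nodes in unserved zones. A node $w$ in a served zone $I$ gets the largest power of two not exceeding $\Delta_{\gamma_I}(w)/2^{16}$, or $0$ if there is none. Since $\Delta_{\gamma_I}(w)\le64|I|$, a positive radius $s$ satisfies
$$s\le|I|/1024,\qquad h(t(w))\ge768s.\tag{3}$$
Values of $h$ above $1$ do not exceed the diameter of the arm, so we can cut the arm by Lemma 1.

An end of a single step is lost if its zone is unserved. Otherwise it is within $2^{16}$ of the guide node at its level, and we select its entry on the spine.

The other subwalks are called *fragments*. Suppose that a fragment has radius $s$ and pivot $w$ in zone $I$. Let $I'\subseteq I$ be the dyadic interval of length $s$ containing $t(w)$. The fragment lies in the region of $\gamma_I$ and $I'$, and we send it there. That region lies within distance $O(s)$ of the guide node at the start of $I'$. All regions used by zone $I$ belong to one committee member, and their levels are within $|I|$ of $I$. This gives a third fact.

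- **(C)** Each node lies in $O(1)$ of the regions used by the arm.

We now show that fragments arise only where the arm wastes length. A *polygon* is a subsequence of the arm's positions that includes the ends of all its fragments and single steps. An edge $(v,v')$ of the polygon has *excess* $d(v,v')-(t(v')-t(v))\ge0$.

**Lemma 8.** *If a polygon has total excess $E$, its edges inside fragments have total length at most $C_1E$, where $C_1$ does not depend on $\eta$.*

**Proof.** The total decrease of level along the polygon is at most $E/2$. By (3), all levels of fragments belong to $W=\{z\in\mathbb Z:h(z)>1\}$. Each unit interval of levels is crossed upward at most once more than downward. So the edges inside fragments gain at most $|W|+E/2$ in level, and have length at most $|W|+3E/2$. It remains to prove $|W|=O(E)$.

For $z\in W$, take a slow pair $(i,j)$ attaining $h(z)$. Put $\zeta=d(w_i,w_j)$ and $z_0=t(w_i)$. Then $z\in[z_0-4\zeta,z_0+4\zeta]$, and the Lipschitz property gives $h(z_0)=\zeta$. Choose a disjoint subfamily of these intervals with total length $\Omega(|W|)$.

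For a chosen pair, $h\le5\zeta/4$ at both of its levels. By (3), a fragment containing $i$ or $j$ has diameter at most $\zeta/16$. Consider the part of the polygon from its last position at or before $i$ to its first position at or after $j$. Its excess is at least $\zeta/2-4\zeta/16=\zeta/4$.

If its levels stay in $[z_0-4\zeta,z_0+4\zeta]$, we charge $\zeta$ to this excess. Otherwise it descends at least $2\zeta$ levels within that interval, and we charge $\zeta$ to this descent. The intervals are disjoint, so $\sum\zeta\le5E$. □

**Lemma 9.** *For a small enough constant $\eta$, the used atoms and balls of all regions have total size $O(\ell)$.*

**Proof.** Single steps, and pieces sent to discarded balls, are never cut again. They are disjoint parts of the walk, and a piece of radius $r$ has at least $r$ steps. This accounts for the atoms and the discarded balls.

Let $S$ be the sum of the radii $r(Q)$ of all primary pieces $Q$. These pieces form a laminar family. The maximal ones contribute at most $\ell$. The children of $Q$ in this family lie inside fragments of $Q$.

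Let $\Pi(Q)$ be the sublist of $Q$ formed by the ends of its fragments, single steps and children. Let $d(Q)$ be the distance between the ends of $Q$, and put $e(Q)=\operatorname{length}(\Pi(Q))-d(Q)\ge0$. The length of $\Pi(Q)$ is at most the sum of $d(Q')$ over its children plus the number of steps of $Q$ outside them. So $\sum_Qe(Q)\le\ell$ by telescoping.

By (3), each fragment has diameter at most $\operatorname{diam}(Q)/100$. Therefore
$$r(Q)\le\operatorname{diam}(Q)\le2\big(d(Q)+e(Q)\big).$$
Since $t(w^*)\le2\eta r(Q)$, the polygons induced by $\Pi(Q)$ on the two arms have total excess at most $e(Q)+8\eta r(Q)$. By Lemma 8, the children of $Q$ satisfy $\sum d(Q')\le C_1(e(Q)+8\eta r(Q))$. Summing over $Q$ gives
$$S\le3\ell+2C_1\ell+16C_1\eta S.$$
Choose $\eta\le1/(32C_1)$. □

The *fee* of a region is $\nu(Z)/\theta$ if it has anchors, and $0$ otherwise.

**Lemma 10.** *The used regions other than the initial one have total fee $O(\ell)$.*

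**Proof.** By (C) and Lemma 6, the used regions of one ball have total weight $O(\theta r)$. Their total fee is thus $O(br)$. Call the ball *indebted* if $b>1$ and $g\le(b/2)^4$.

Suppose first that the ball is not indebted. We claim that its regions have total fee $O(r)$. We may assume that $b$ exceeds a large constant. We have $m=O(\theta r/b^4)$. A region with anchors has made an update, and its scale is at most $\eta r$. Hence $\theta'\sigma/2<m$, so $\sigma=O(r/b^3)$. This excludes the final region and places all used regions with anchors within distance $\eta r/4$ of the two guides.

The guides have length $O(r)$, so these regions are covered by $O(1)$ subsets of $Z_x$ of diameter at most $\eta r$. Each subset weighs at most $m$, by the definition of $Z_x$. By (C), the total fee is $O(m/\theta')=O(r)$.

An indebted ball in a region with debt $K$ satisfies $(b/2)^8<K$. Hence $K>1$, $g<\sqrt K$ and $b<2K^{1/8}$. Fix the ball that created this region, with parameters $r_0$ and $b_0$ and with thresholds $\theta$ and $\theta'=\theta/(2b_0)$. Note that $b_0\le K^{1/4}$.

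Consider all used indebted balls in its regions of class $K$. The core of each lies in $B(u_I,3|I|)$ for a zone $I$ of class $K$. By (A), (C) and Lemma 6, their core weights sum to $O(\theta r_0/K)$. Each has $r\le\sqrt K\,m/\theta'$. The total fee of their regions is therefore
$$O\Big(K^{1/8}\cdot\frac{\sqrt K}{\theta'}\cdot\frac{\theta r_0}K\Big)=O\big(r_0K^{-1/8}\big).$$
The sum over the classes is $O(r_0)$. Lemma 9 completes the proof. □

**Proof of Theorem 3.** Lemma 7 gives the first property. For the second, every node of the walk is selected or lost. By (B) and Lemma 9, unserved zones lose weight $O(\kappa\ell)$. A piece with $\ell'\ge r$ steps in a discarded ball is covered by $O(\ell'/r)$ sets $Z\cap B(v,\eta r)$ with $v$ on the piece. Each weighs at most $128\kappa r$. These losses also total $O(\kappa\ell)$.

It remains to bound the length of the selected sublist. Consider a used region whose used atoms and balls have total size $A$. Join two of them when they are consecutive along a received walk. Since $\delta$ is Lipschitz, joined objects have comparable sizes, and their distance is at most a constant times either size. Each component covers a walk of diameter at least $\sigma$, so it has total size $\Omega(\sigma)$. Thus $\sigma=O(A)$, and the centers have a spanning tree of length $O(A)$.

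An attached object is within a constant times its size of its anchor, and an unattached one has size $\Omega(\sigma)$. By Lemma 4, visiting the used objects in list order costs $O(A+\text{fee})$, apart from travel inside the balls.

Inside a ball, we follow the two guides, with detours to the selected spine entries and the used regions. Apart from travel inside these regions, this costs $O(r)$, plus $O(1)$ per single step, plus $O(\sigma)$ per used region of scale $\sigma$. Summing these costs and applying Lemmas 9 and 10 gives $O(\ell+\nu(Z)/\theta)$. □

### 4.4. The Universal List Algorithm

Let $c>0$ be a small absolute constant and $C$ a large one.

**Algorithm 3.** Universal List Algorithm.

1. For all $a\in V$, $\sigma\in\{1,\dots,n\}$ and $z\in\{1,\dots,N\}$ with $\nu(V)\le\Phi z$:
   - Put $\lambda=\max\{2,\nu(V)/z\}$. Build the list of Theorem 3 with $\kappa=cz/k$ and $\theta=\lambda z/k$.
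   - Replace each entry $v$ by the items $(v,p)$, for the elements $p\in S_v$ of frequency at most $4\lambda$.
   - Apply Theorem 2 with $y=\lceil z/2\rceil$, $\ell=Ck$ and $F=\lambda^C$.
2. Output the best among these solutions and all single nodes.

**Proof of Theorem 1.** Let $V^*$ be optimal, and assume $|V^*|\ge2$. Consider the iteration with $a\in V^*$, $\sigma=\max_{v\in V^*}d(a,v)$ and $z=z^*$. It is performed when $\varphi\le\Phi$, and it has $\lambda=\varphi$.

A traversal of a spanning tree of $G[V^*]$ is a walk in $B(a,\sigma)$ of length below $2k$ and diameter at least $\sigma$. By Theorem 3, for small $c$, a sublist of length $O(k)$ contains all of $V^*$ except for weight $z^*/4$. At most $z^*/4$ elements have frequency above $4\lambda$. So the item list has a sublist of length $O(k)$ with $y$ distinct elements, all within distance $\sigma\le k$ of $a$.

Each element occurs $\lambda^{O(1)}$ times, and there are $\lambda^{O(1)}y$ items. For large $C$, Theorem 2 applies and gives coverage $\Omega(z^*/\log\varphi)$ with probability at least $1/4$.

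There are at most $n^2N$ iterations, each with $\lambda\le\Phi$, which gives the running time. □

## 5. The approximation bounds and a comparison with earlier results

Belgi and Nutov [7, Theorem 3(i)] prove the following. Given a monotone submodular function, two endpoints, a length budget and an integer $s$, a deterministic polynomial time algorithm finds a walk within the budget whose value is $\Omega(1/\log s)$ times the best value of at most $s$ nodes on such a walk.

Traversing an optimal tree and cutting the resulting walk in two gives the factor $\Omega(1/\log\min\{k,N\})$. The radius can replace $k$, in the manner of [1,4]. The optimum is covered by $O(k/r_{\rm OPT})$ closed walks of length at most $3r_{\rm OPT}$ from its center. If $k\ge3r_{\rm OPT}$, we greedily add $\lfloor k/(3r_{\rm OPT})\rfloor$ such walks, and otherwise the bound in $k$ suffices.

There are thus four bounds to compare.

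1. The Bounded Radius Algorithm [1] has a factor of order $1/r_{\rm OPT}$.
2. The algorithm of [7] yields $\Omega(1/\log\min\{r_{\rm OPT},N\})$.
3. Deleting the elements of frequency above $2\varphi$ and approximately maximizing $\sum_{v\in V'}|S_v|$, as in [8], yields $\Omega(1/\varphi)$.
4. The Universal List Algorithm yields $\Omega(1/\log\varphi)$, in the time of Theorem 1.

For example, suppose that $N\ge r_{\rm OPT}$ and that $\varphi$ is of order $\log r_{\rm OPT}$. The best of the first three bounds is $\Omega(1/\log r_{\rm OPT})$. The fourth is $\Omega(1/\log\log r_{\rm OPT})$, in polynomial time.

**Corollary 1.** *There is a randomized polynomial time algorithm with factor $\Omega(1/\log\min\{\varphi,r_{\rm OPT}\})$ whenever $\varphi\le(n+N)^{1/\log\log N}$. On every instance its factor is*
$$\Omega\big(1/\min\{\log r_{\rm OPT},\ \log\varphi\log\log\varphi\}\big).$$

**Proof.** Run Algorithm 3 with $\Phi=(n+N)^{1/\log\log N}$, run the algorithm of the second bound, and keep the better solution. If $\varphi>\Phi$, then $\log N<\log\varphi\log\log N$, so $\log N=O(\log\varphi\log\log\varphi)$. □

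We do not know whether $\Omega(1/\log\varphi)$ can be attained in polynomial time for all $\varphi$.

## 6. Extension to the group Steiner tree problem

Here the undirected graph has nonnegative edge costs, and we are given $N$ groups of at most $L$ nodes each, with $L\ge2$. We seek a cheapest tree that meets every group.

**Theorem 4.** *Group Steiner tree has a randomized $O(\log L\log N)$-approximation whose running time is $L^{O(\log\log N)}$ times a polynomial in the input size.*

**Proof.** An optimum of cost zero is found directly. Otherwise guess a node $a$ of an optimal tree, and a number $B$ between its cost and twice its cost. Delete the edges of cost above $B$. Replace each other edge, of cost $w$, by a path of $1+\lfloor nw/B\rfloor$ unit edges. The optimal tree now has at most $k=2n$ nodes. Keep only the nodes within distance $k$ of $a$.

Let $S_v$ be the set of uncovered groups containing $v$. All uncovered groups can be covered together, so $\varphi\le L$. Apply Theorem 1 with $\Phi=L$, repeated to make failure unlikely. This covers an $\Omega(1/\log L)$ fraction of the uncovered groups with $k$ connected nodes, which we join to $a$ by at most $k$ edges.

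After $O(\log L\log N)$ rounds, all groups are covered by a connected set of $O(n\log L\log N)$ nodes. Take a spanning tree and remove partly used subdivided edges. Each original edge costs at most $B/n$ times its number of unit edges, so the total cost is $O(B\log L\log N)$. □

This reduction also shows that the exponent of the logarithm in Theorem 1 is best possible, unless NP has randomized quasi-polynomial time algorithms. A factor $\Omega(1/\log^{1-\epsilon}\varphi)$, for fixed $\epsilon>0$, would approximate group Steiner tree within $O(\log^{1-\epsilon}n\log N)$. Under that assumption, Halperin and Krauthgamer [15] exclude this ratio already on trees with $\log n=\Theta(\log N)$.

## References

[1] D.S. Hochbaum, X. Rao, Approximation algorithms for connected maximum coverage problem for the discovery of mutated driver pathways in cancer, Inf. Process. Lett. 158 (2020) 105940.

[2] F. Vandin, E. Upfal, B.J. Raphael, Algorithms for detecting significantly mutated pathways in cancer, J. Comput. Biol. 18 (3) (2011) 507–522.

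[3] T.-W. Kuo, K.C.-J. Lin, M.-J. Tsai, Maximizing submodular set function with connectivity constraint: theory and application to networks, IEEE/ACM Trans. Netw. 23 (2) (2015) 533–546.

[4] P. Cervenjak, J. Gan, N. Kakimura, S.W. Umboh, A. Wirth, A radius-sensitive approximation algorithm for connected submodular maximization, arXiv:2605.30053, 2026.

[5] Q. Chen, W. Zhu, Almost tight approximation algorithm for group Steiner tree, arXiv:2612.22755, 2026.

[6] M. Hajiaghayi, C. Yun, Tight approximation bounds for group Steiner tree and directed Steiner tree, arXiv:2612.22610, 2026.

[7] A. Belgi, Z. Nutov, Group Steiner tree and directed submodular orienteering, arXiv:2612.31745, 2026.

[8] S. Seufert, S. Bedathur, J. Mestre, G. Weikum, Bonsai: growing interesting small trees, in: Proc. IEEE ICDM, 2010, pp. 1013–1018.

[9] N. Garg, G. Konjevod, R. Ravi, A polylogarithmic approximation algorithm for the group Steiner tree problem, J. Algorithms 37 (1) (2000) 66–84.

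[10] C. Chekuri, M. Pál, A recursive greedy algorithm for walks in directed graphs, in: Proc. FOCS, 2005, pp. 245–253.

[11] Y. Bartal, M. Mendel, Multiembedding of metric spaces, SIAM J. Comput. 34 (1) (2004) 248–259.

[12] A. Blum, S. Chawla, D.R. Karger, T. Lane, A. Meyerson, M. Minkoff, Approximation algorithms for orienteering and discounted-reward TSP, SIAM J. Comput. 37 (2) (2007) 653–670.

[13] M.X. Goemans, D.P. Williamson, A general approximation technique for constrained forest problems, SIAM J. Comput. 24 (2) (1995) 296–317.

[14] Z. Jiang, K. Munagala, K. Wang, Approximately stable committee selection, in: Proc. STOC, 2020, pp. 463–472.

[15] E. Halperin, R. Krauthgamer, Polylogarithmic inapproximability, in: Proc. STOC, 2003, pp. 585–594.
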